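# A Simpler Proof of the Mistake Bound for Sparse Passive-Aggressive Learning

Claude

*Autonomous unpublished manuscript*

Sparse Passive-Aggressive (SPA) learning keeps a kernel classifier small by updating on a random subset of the examples. Lu, Sahoo, Zhao, and Hoi bounded its expected number of mistakes by solving the update in closed form, importing a lemma on Passive-Aggressive step sizes, and estimating those step sizes. In this article, we prove the same bound without solving the update. The key observation is that a mistake makes the update's objective large at every point, while strong convexity bounds the sum of the optimal values. The sampling then enters only through the mean of the importance weight. The proof is self-contained, keeps all constants and parameter ranges, and applies to every comparator. It also yields the multiple-kernel bound and extends to other convex losses.

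Additional Key Words and Phrases: Online learning, kernel methods, mistake bounds, proximal updates

## 1 INTRODUCTION

An online kernel classifier stores a support vector whenever it updates, so its cost grows with the data stream. The SPA algorithm of Lu et al. [8] controls this growth by performing an importance-weighted Passive-Aggressive (PA) update [3] with a probability that depends on the current loss. Their main theorem [8, Theorem 5.1] bounds the expected number of mistakes by the norm and cumulative hinge loss of the best fixed classifier.

Their proof is the only one we know of. It is not long, but it is organized around the explicit step size, which has two costs.

First, it rests on two results that it does not derive: the closed-form solution of the update, and a kernel version of Lemma 1 of Crammer et al. [3].

Second, the step size is the minimum of two terms, one of them random. It has to be bounded from above in two ways and from below in a third, and the expectation of the resulting truncated variable has to be computed.

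We give a proof in which no step size appears. It looks only at the *value* of the objective that the algorithm minimizes. After a mistake, a classifier at distance $r$ from the current one still has hinge loss at least $1-r$. It must therefore pay either for moving or for its loss, and the inequality $r^2+2(1-r)\ge1$ measures that payment.

Section 2 discusses earlier analyses. Sections 3 and 4 describe the single-kernel and multiple-kernel algorithms. Section 5 proves their guarantees, and Section 6 concludes. The complete proof of the main theorem consists of Proposition 1 and the proof of Theorem 5.1.

## 2 RELATED WORK

Three lines of research bear on our argument.

### 2.1 Passive-Aggressive Learning

Crammer et al. [3] solve the PA update by a Lagrangian calculation and then telescope the squared distance to a comparator. We keep that potential, as do Lu et al. [8]. Shalev-Shwartz and Singer [11] instead charge each mistake to an increase in a dual objective, and our lower bound on the objective is a primal counterpart of their idea. Orabona et al. [10] obtain refined bounds for deterministic PA through Fenchel conjugates. These approaches work with the update coefficients or with dual variables, and our proof needs neither.

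### 2.2 Implicit Online Learning

The PA update is a proximal, or implicit, update. Proposition 1 below is the standard three-point inequality for such updates [2], which underlies their regret analysis [1, 5]. We claim no novelty for it. The closest argument to ours is that of Campolongo and Orabona [1, Section 5], who combine this inequality with a completed square to bound regret.

The earlier papers on SPA [7, 9] also prove regret bounds, to our recollection from the same inequality. For a fixed learning rate, the bound in [7] has an additive term linear in the number of rounds, so it does not imply the mistake bound. Our contribution is to compare the optimal value of each update directly with the weighted mistake indicator.

### 2.3 Multiple-Kernel Learning

Lu et al. [8] combine several SPA classifiers and invoke the analysis of Hedge [4]. For that step we write out the classical weighted-majority argument of Littlestone and Warmuth [6].

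## 3 SPARSE PASSIVE-AGGRESSIVE LEARNING WITH A SINGLE KERNEL

This section fixes the notation and records the one property of the update that we need.

### 3.1 Problem Setting and Preliminaries

Fix examples $(\mathbf x_1,y_1),\dots,(\mathbf x_T,y_T)$ in $\mathbb R^d\times\{-1,+1\}$. Let $\mathcal H_\kappa$ be the reproducing kernel Hilbert space of a kernel with $\kappa(\mathbf x,\mathbf x)=1$. By the Cauchy–Schwarz inequality,

$$|f(\mathbf x)|=|\langle f,\kappa(\mathbf x,\cdot)\rangle|\le\|f\|.$$

The hinge loss in round $t$ is $\ell_t(f)=\max(0,1-y_tf(\mathbf x_t))$. The learner holds $f_t\in\mathcal H_\kappa$ and predicts $\hat y_t=\operatorname{sign}(f_t(\mathbf x_t))$, with any fixed convention for $\operatorname{sign}(0)$. We write $M_t=\mathbb I(\hat y_t\ne y_t)$, so that $M_t=1$ implies $y_tf_t(\mathbf x_t)\le0$.

### 3.2 The SPA Algorithm

SPA has parameters $\eta>0$ and $\beta\ge\alpha>0$, and starts from $f_1=0$. In round $t$, it draws $Z_t\in\{0,1\}$, which equals 1 with conditional probability

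$$\rho_t=\frac{\min(\alpha,\ell_t(f_t))}{\beta}.$$

With the importance weight $w_t=Z_t/\rho_t$, the update is

$$f_{t+1}=\arg\min_{f\in\mathcal H_\kappa}Q_t(f),\qquad Q_t(f)=\|f-f_t\|^2+2\eta w_t\ell_t(f).\tag{1}$$

This is Equation (1) of [8] with the objective doubled.

If $\rho_t=0$, then $\ell_t(f_t)=0$, so $f_{t+1}=f_t$ for every nonnegative weight. We may therefore set $w_t=1$ in that case without changing the algorithm. In every round, $w_t$ then has conditional mean 1 given the earlier draws.

**Proposition 1.** *For every $u\in\mathcal H_\kappa$,*

$$Q_t(f_{t+1})\le Q_t(u)-\|u-f_{t+1}\|^2.$$

*Proof.* Let $0<s<1$. Expanding the squared norm and using the convexity of $\ell_t$ gives

$$Q_t\big((1-s)f_{t+1}+su\big)\le(1-s)Q_t(f_{t+1})+sQ_t(u)-s(1-s)\|u-f_{t+1}\|^2.$$

The left side is at least $Q_t(f_{t+1})$. Subtract $(1-s)Q_t(f_{t+1})$, divide by $s$, and let $s\to0$. □

## 4 SPARSE PASSIVE-AGGRESSIVE LEARNING WITH MULTIPLE KERNELS

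The multiple-kernel algorithm of [8] takes kernels $\kappa_1,\dots,\kappa_m$ and two further parameters $\gamma,\delta\in(0,1)$. It maintains classifiers $f_t^i\in\mathcal H_{\kappa_i}$, initially zero, and predicts by a weighted vote:

$$\hat y_t=\operatorname{sign}\Big(\sum_{i=1}^m\theta_t^i\operatorname{sign}(f_t^i(\mathbf x_t))\Big),\qquad \theta_t^i=\frac{\gamma^{\sum_{s<t}M_s^i}}{W_t},\qquad W_t=\sum_{j=1}^m\gamma^{\sum_{s<t}M_s^j}.$$

Here $M_t^i=\mathbb I(\operatorname{sign}(f_t^i(\mathbf x_t))\ne y_t)$ indicates a mistake of classifier $i$, as in the proof of [8, Theorem 5.3]. The last remark of Section 5 comments on ties.

The algorithm draws $Z_t^i=1$ with conditional probability $p_t^i\rho_t^i$, where

$$p_t^i=(1-\delta)\frac{\theta_t^i}{\max_j\theta_t^j}+\delta,\qquad \rho_t^i=\frac{\min(\alpha,\ell_t(f_t^i))}{\beta}.$$

It then applies update (1) to $f_t^i$ with weight $w_t^i=Z_t^i/\rho_t^i$. As before, we set $w_t^i=1$ when $\rho_t^i=0$. The conditional mean of $w_t^i$ thus always lies in $[\delta,1]$.

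## 5 THEORETICAL ANALYSIS

The theorems are numbered as in [8]. They are stated there for a minimizer $f_*$ of the cumulative hinge loss, which is the case $u=f_*$ below. Throughout, $\lambda=\min(\eta,\alpha/\beta)$.

**Theorem 5.1.** *Suppose that $\kappa(\mathbf x,\mathbf x)=1$, $\beta\ge\alpha>0$, $\alpha\le1$, and $\eta>0$. For every sequence of examples and every $u\in\mathcal H_\kappa$, SPA satisfies*

$$\mathbb E\Big[\sum_{t=1}^TM_t\Big]\le\max\Big(\frac1\eta,\frac\beta\alpha\Big)\Big[2\eta\sum_{t=1}^T\ell_t(u)+\|u\|^2\Big].$$

*Proof.* We claim that $Q_t(f)\ge\lambda w_tM_t$ for every $f$. Since $Q_t\ge0$, we may assume $M_t=1$. Then $\ell_t(f_t)\ge1\ge\alpha$, so $\rho_t=\alpha/\beta$ and $\lambda w_t\le\min(1,\eta w_t)$. With $r=\|f-f_t\|$, we also have $y_tf(\mathbf x_t)\le y_t(f-f_t)(\mathbf x_t)\le r$. Hence

$$Q_t(f)\ge\lambda w_t\big(r^2+2\ell_t(f)\big)\ge\lambda w_t\big(r^2+2(1-r)\big)\ge\lambda w_t.\tag{2}$$

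The claim and Proposition 1 give

$$\lambda w_tM_t\le Q_t(f_{t+1})\le2\eta w_t\ell_t(u)+\|u-f_t\|^2-\|u-f_{t+1}\|^2.$$

Summing over $t$ and using $f_1=0$, we obtain, for every outcome of the draws,

$$\lambda\sum_{t=1}^Tw_tM_t\le2\eta\sum_{t=1}^Tw_t\ell_t(u)+\|u\|^2.\tag{3}$$

Given the earlier draws, $M_t$ is determined and $w_t$ has mean 1. Taking expectations therefore removes the weights, and dividing by $\lambda$ gives the theorem. □

**Remark.** Because the update is never solved, the proof uses little about the hinge loss. It holds word for word for $\ell_t(f)=\phi(y_tf(\mathbf x_t))$ whenever $\phi:\mathbb R\to[0,\infty)$ is convex, nonincreasing, and satisfies $\phi(z)\ge1-z$ for $z\ge0$. Examples are the exponential loss $e^{-z}$ and the logistic loss $\log_2(1+e^{-z})$, whose updates require solving a transcendental equation. The proof also holds when (1) is restricted to a closed convex set containing $0$ and $u$.

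**Remark.** Implementations use the formula $f_{t+1}=f_t+\tau y_t\kappa(\mathbf x_t,\cdot)$ with $\tau=\min(\eta w_t,\ell_t(f_t))$ [3, 8]. It plays no part in the proof. A reader who wants to confirm that it describes the same algorithm can note that $Q_t(f)\ge\|f-f_t\|^2+2\tau(1-y_tf(\mathbf x_t))$. The right side is minimized at the stated point, and the two sides agree there.

For completeness, we include the sparsity guarantee, whose proof is the same as in [8].

**Theorem 5.2.** *Under the same assumptions, the number of support vectors added by SPA satisfies*

$$\mathbb E\Big[\sum_{t=1}^TZ_t\Big]\le\frac\alpha\beta T.$$

*Proof.* For each $t$, we have $\mathbb E[Z_t]=\mathbb E[\rho_t]\le\alpha/\beta$. □

Inequality (3) holds however the draws are distributed, so it also covers each classifier in the multiple-kernel algorithm.

**Theorem 5.3.** *Suppose that $\kappa_i(\mathbf x,\mathbf x)=1$ for all $i$, that $\alpha,\beta,\eta$ are as in Theorem 5.1, and that $\gamma,\delta\in(0,1)$. Let $M_t=\mathbb I(\hat y_t\ne y_t)$ for the algorithm of Section 4. For every $i$ and every $u\in\mathcal H_{\kappa_i}$,*

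$$\mathbb E\Big[\sum_{t=1}^TM_t\Big]\le\frac{2\ln m+2\ln(1/\gamma)\max\big(\frac1{\eta\delta},\frac\beta{\alpha\delta}\big)\big[2\eta\sum_{t=1}^T\ell_t(u)+\|u\|^2\big]}{1-\gamma}.$$

*Proof.* Apply (3) to classifier $i$ and take expectations. Since $w_t^i$ has conditional mean in $[\delta,1]$,

$$\lambda\delta\,\mathbb E\Big[\sum_{t=1}^TM_t^i\Big]\le2\eta\sum_{t=1}^T\ell_t(u)+\|u\|^2.\tag{4}$$

When the vote is wrong, the mistaken classifiers carry at least half of the weight. Thus

$$W_{t+1}=W_t\Big(1-(1-\gamma)\sum_{j=1}^m\theta_t^jM_t^j\Big)\le W_t\,e^{-(1-\gamma)M_t/2}.$$

Since $W_1=m$, it follows that

$$\gamma^{\sum_tM_t^i}\le W_{T+1}\le m\,e^{-(1-\gamma)\sum_tM_t/2}.$$

Take logarithms, then expectations, and substitute (4). □

**Remark.** The description of the algorithm in [8] prints $M_t^i=\mathbb I(y_tf_t^i(\mathbf x_t)<0)$, whereas the proof there treats $M_t^i$ as the mistake indicator. The two differ only at a score of exactly zero, and the bound can fail under the printed rule.

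To see this, take $\operatorname{sign}(0)=+1$, distinct instances all labeled $-1$, and the kernels $\kappa_1(\mathbf x,\mathbf x')=\mathbb I(\mathbf x=\mathbf x')$ and $\kappa_2\equiv1$. Then $f_t^1(\mathbf x_t)=0$ and $f_t^2(\mathbf x_t)\le0$ in every round. The printed rule never changes the weights, so the vote errs $T$ times. Yet $u\equiv-1$ has norm 1 and zero loss in $\mathcal H_{\kappa_2}$. We have therefore followed the definition used in the proof. Theorem 5.1 is unaffected.

## 6 CONCLUSIONS

We proved the SPA mistake bound of Lu et al. at full strength by bounding the optimal value of the update from both sides. A mistake bounds it from below, and strong convexity bounds it from above by the comparator's weighted loss plus a telescoping term. This removes the closed-form update, the imported PA lemma, the step-size estimates, and the truncated expectation from the analysis. The same argument gives the multiple-kernel guarantee and applies to other convex losses and to constrained updates.
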